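\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Designing the Survey Behind Imputed Demographic Disparity Estimates:
The Recurrence Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Improved Surname Geocoding (BISG) imputes race by combining a surname
table with survey estimates of the racial composition of small areas. When areas
are many and interviews per area are bounded, survey error does not average out,
and no estimator of a racial disparity is generally consistent. We ask how the
same number of interviews should be collected instead. The answer is a simple
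rule: in each area, keep interviewing until the first respondent's race appears
again. With $K$ race groups, this takes at most $K+1$ interviews on average and
gives exactly unbiased BISG probabilities for every surname at once, with average
variance at most $8K$. With $J$ areas and $M$ interviews, the resulting mean
squared error has order $1/J+K^2/M$. We prove that no sequential survey improves
on this order as $J$ and $M$ grow proportionally. We also prove that no survey
with sample sizes fixed in advance attains it, even if tailored to the surname
table. The best such surveys have error of exact order $(\log\log M)/M$ with two
groups and $K(\log M)/M$ with three or more.
\end{abstract}

\section{Introduction}

Lenders, hospitals and tax agencies are often asked whether their outcomes differ
by race, although their records do not say what race anyone is. A standard
response is BISG \citep{elliott}. It takes the racial composition of a person's
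neighborhood as a prior and updates it with the person's surname. The resulting
probabilities then serve as weights for the outcomes.

The prior commonly comes from the American Community Survey, which reaches a few
dozen households in each of roughly 240,000 block groups. \citet{lu} propose a
dual-bootstrap to carry the survey's sampling error into the disparity estimate.
They find that this error usually has little effect on standard errors. An
exception arises for groups that the survey misses entirely in many areas, where
the treatment of ``zero counts'' becomes influential.

That analysis takes the survey as given. But zero counts result from a design
choice, namely when to stop interviewing. This paper asks how accurately a
disparity can be estimated from a given number of interviews, and which survey
achieves that accuracy. The survey must be run without seeing the records it will
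be used to impute.

We obtain three results, summarized in Table \ref{tab}. First, one stopping rule,
which we call the \emph{recurrence rule}, makes BISG exactly unbiased for all
compositions and all surname tables, at bounded expected cost and with bounded
variance. A single bootstrap over areas then captures both sampling and
measurement uncertainty.

Second, the rule is minimax optimal among all sequential surveys, up to a factor
that depends on neither the budget nor the number of groups. The competitors may
use the surname table and may move interviews between areas in response to earlier
answers. The recurrence rule does neither.

Third, we determine the exact order of the error when sample sizes must be chosen
in advance. Unequal sizes restore consistency but never the parametric rate. The
loss is an iterated logarithm for two groups and a full logarithm for three or
more.

\begin{table}[h]
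\centering
\begin{tabular}{@{}lll@{}}
\toprule
Interviews per area & Minimax mean squared error & Result\\
\midrule
Bounded & does not tend to zero & Proposition \ref{prop:bounded}\\
Fixed in advance, $K\ge3$ & $K(\log M)/M$ & Theorem \ref{thm:fixed}\\
Fixed in advance, $K=2$ & $(\log\log M)/M$ & Theorem \ref{thm:fixed}\\
Sequential & $1/J+K^2/M$ & Theorem \ref{thm:seq}\\
\bottomrule
\end{tabular}
\caption{Orders of error with $J\to\infty$ areas and $M=mJ$ expected interviews,
for fixed $m$.\label{tab}}
\end{table}

\section{Related Work}

We know of no earlier study of optimal survey design for race imputation. The
closest work is that of \citet{lu} and \citet{derby}, who quantify the uncertainty
of existing priors, and of \citet{imai}, who smooth zero counts with a Bayesian
model.

Our procedure joins two existing devices. The stopping rule is the one that
\citet{ms} use to estimate entropy and the number of classes without bias. Its
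expected length follows from the recurrence formula of \citet{kac}, and it
resembles the cluster screening of \citet{waksberg}. The weights are the coupled
independent Metropolis--Hastings estimator of \citet{middleton}, which builds on
\citet{liu} and \citet{glynn}. \citet{deli} analyze that estimator and apply it to
nested expectations. Their sampler is run for a given target, and their bounds
involve moments of the importance weight. In BISG those moments can be arbitrarily
large when a group is locally rare. What we add is that a single recurrence
suffices to compute the estimator for every target, that its variance averaged
over surnames is bounded with no condition on the composition, and that the
combination is minimax.

Small cells are known to obstruct the estimation of nonlinear averages. See
\citet{lee}, \citet{zeng} and \citet{tan} for treatment effects, and
\citet{beyhum} for panels. Those papers take the sampling scheme as given.
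Proposition \ref{prop:bounded} is an instance of the moment matching used in that
literature, and we include it only as a baseline. Our fixed designs use random
truncation as in \citet{rhee}. Two recent preprints compare adaptive and
preassigned replication in other nested problems \citep{curv,quantum}. The rates
for BISG, including the difference between two groups and three, appear to be new.

Our subject is separate from failures of the assumptions behind weighting by race
probabilities \citep{chen,kallus,mccartan}. Those failures persist with a perfect
survey, and we assume them away.

\section{Setup and Notation}

There are $K\ge2$ race groups. A known table $q$ gives the probability $q_a(s)$
that a member of group $a$ has surname $s$, over a finite set of surnames. There
are $J$ areas with i.i.d.\ unobserved \emph{types}. A type $T$ specifies a racial
composition $\pi=(\pi_1,\dots,\pi_K)$ and the law of an outcome $Y\in[-1,1]$ given
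race $A$ and surname $S$. A \emph{population} is a law for $T$. As BISG assumes,
surname is independent of type given race. The local frequency of a surname and
its BISG probabilities are therefore
\[
\ell_s=\sum_a\pi_aq_a(s),\qquad f_a(s)=\frac{\pi_aq_a(s)}{\ell_s}.
\]
Both depend on $\pi$. Surnames with $\ell_s=0$ never occur and are omitted from
sums. We write $e_a$ for the $a$th unit vector, $\|\cdot\|$ for the Euclidean
norm, and $Q_s=\max_aq_a(s)$. Note that $\sum_sQ_s\le K$.

The primary dataset contains $k\ge1$ records $(S_{gi},Y_{gi})$ from each area $g$,
i.i.d.\ given its type. Following \citet{chen} and \citet{lu}, we assume that
$\E[\operatorname{Cov}(\ind\{A=a\},Y\mid S,T)]=0$ for each $a$. The group means
are then
\[
\mu_a=\E[Y\mid A=a]=\theta_a/\rho_a,\qquad
\theta_a=\E[f_a(S)Y],\qquad \rho_a=\E[f_a(S)]=\Pr(A=a)>0.
\]
A disparity is a difference $\delta=\mu_a-\mu_b$.

The training dataset is a survey that records race only. Given its type, each area
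has an i.i.d.\ sequence of potential answers with law $\pi$, independent of its
primary records. A \emph{design} repeatedly chooses an area and observes its next
answer, until it stops. Its choices may depend on $q$, on earlier answers and on
independent randomization, but not on the primary dataset. Let $N_g$ be the number
of interviews in area $g$. For a budget $m\ge1$, we require
\[
\E\sum_gN_g\le M=mJ\quad\text{under every population.}
\]
A design is \emph{fixed} if $(N_1,\dots,N_J)$ is drawn before any interview.

We measure error by the risk $\sum_a\rho_a^2\,\E(\hat\mu_a-\mu_a)^2$. The mean
squared error of $\hat\delta=\hat\mu_a-\hat\mu_b$ is at most
$\rho_a^{-2}+\rho_b^{-2}$ times this risk. Define
\[
R_J^{\mathrm{seq}}=\sup_q\ \inf_{\text{design},\,\hat\mu}\
\sup_{\text{population}}\ \sum_a\rho_a^2\,\E(\hat\mu_a-\mu_a)^2,
\]
and define $R_J^{\mathrm{fix}}$ in the same way with fixed designs only. We hold
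$K,k,m$ fixed as $J$ grows. The notation $x_J\asymp y_J$ means that $x_J/y_J$ lies
between two positive constants \emph{depending only on $k$}, for all $J$ beyond a
threshold that may depend on $K,k,m$.

All our estimators have the usual weighting form. Given vectors
$W_g(s)\in\mathbb R^K$ computed from the survey in area $g$, put
\begin{equation}\label{eq:est}
\hat\theta=\frac1{Jk}\sum_{g,i}W_g(S_{gi})Y_{gi},\qquad
\hat\rho=\frac1{Jk}\sum_{g,i}W_g(S_{gi}),\qquad
\hat\mu_a=\hat\theta_a/\hat\rho_a.
\end{equation}
We clip $\hat\mu_a$ to $[-1,1]$ and set it to zero if $\hat\rho_a\le0$.

\section{The Recurrence Rule}

We first describe the rule and the inference it supports. We then state its
optimality and work through an example.

\subsection{General Procedure}

Algorithm \ref{alg} has a survey step, which ignores surnames, and an imputation
step, which can be carried out later for any surname. The inequality that defines
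$\nu$ always holds at $t=\tau$. Hence $\nu\le\tau$, and the analyst never runs out
of answers.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{One Run of the Recurrence Rule}\label{alg}
\textbf{Survey}\;
Interview one resident and record the race $A_0$\;
Record further races $A_1,A_2,\dots$ up to the first $\tau\ge1$ with
$A_\tau=A_0$\;
\textbf{Imputation for surname $s$}, writing $q_a=q_a(s)$\;
Draw independent uniform variables $U_1,U_2,\dots$ on $(0,1)$\;
Let $\nu$ be the first $t\ge1$ with $U_tq_{A_0}\le q_{A_t}$\;
Set $X'_1=A_1$. For $1<t<\nu$, set $X'_t=A_t$ if $U_tq_{X'_{t-1}}\le q_{A_t}$, and
$X'_t=X'_{t-1}$ otherwise\;
Output $W(s)=\nu e_{A_0}-\sum_{t=1}^{\nu-1}e_{X'_t}$\;
\end{algorithm}

\begin{theorem}\label{thm:rule}
For every composition $\pi$, a run takes at most $K+1$ interviews in expectation.
For every table $q$, the coordinates of $W(s)$ sum to one, and
\[
\E_\pi W(s)=f(s)\quad\text{whenever }\ell_s>0,\qquad\qquad
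\sum_s\ell_s\,\E_\pi\|W(s)\|^2\le8K.
\]
\end{theorem}

Appendix \ref{app:rule} gives the proof. The survey agency needs to release only
$A_0$ and the count of each race in the run. Given these, the order of
$A_1,\dots,A_{\tau-1}$ is uniformly random, so the analyst can redraw it.

To meet a budget $m\ge K+1$, make $\lfloor m/(K+1)\rfloor$ runs in each area and
average their weights. If $m<K+1$, make one run with probability $p=m/(K+1)$ and
use $W/p$, with weight zero in the other areas. We call this the \emph{recurrence
design}.

\begin{corollary}\label{cor}
Use the recurrence design and \eqref{eq:est}. For every population with
$|\mu_a|,|\mu_b|<1$, the statistic $\sqrt J(\hat\delta-\delta)$ converges to a
centered normal law. If its limiting variance is positive, the percentile
bootstrap that resamples areas, together with their records and weights, has
asymptotically nominal coverage.
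\end{corollary}

The weights can leave $[0,1]$, and this is unavoidable. Take $K=2$, a surname with
$q_2(s)>0$, and any rule for one area whose expected size is always at most $m$.
An unbiased weight $W_1\in[0,1]$ vanishes when $\pi_1=0$. Switching each answer to
group 1 independently with probability $\pi_1$ alters that run with probability at
most $m\pi_1$. So $f_1(s)\le m\pi_1$, and letting $\pi_1\to0$ forces
$q_1(s)/q_2(s)\le m$.

\subsection{Optimality}

A more elaborate survey could study the surname table, run a pilot, and
concentrate on areas that look difficult. In the worst case it gains only a
constant factor.

\begin{theorem}\label{thm:seq}
For every $J$, table and population, the recurrence design with \eqref{eq:est} has
risk at most
\[
\frac{16}{J}+\frac{256K(K+1)}{M}.
\]
Moreover, $R_J^{\mathrm{seq}}\asymp 1/J+K^2/M$.
\end{theorem}

The upper bound is proved in Appendix \ref{app:rule} and the lower bound in
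Appendix \ref{app:lower}.

\subsection{An Example}

Suppose that $K=2$ and $\pi_1=0.01$. Consider a surname that is 99 times as common
in group 1 as in group 2, so that $f_1(s)=1/2$. A survey of 40 residents gives a
zero count with probability $0.99^{40}>2/3$. The plug-in BISG probability
therefore has mean below $1/3$, and averaging over many such areas leaves this
error in place.

The recurrence rule takes three interviews on average. Here
$W_1=\nu\ind\{A_0=1\}$, and given $A_0=1$ the variable $\nu$ is geometric with
mean 50. Thus $\E W_1=1/2$. The second moment, $49.5$, is large. But the surname
has frequency only $0.02\,q_1(s)$, so $\ell_s\E W_1^2=0.99\,q_1(s)$. Theorem
\ref{thm:rule} shows that rarity always offsets variance in this way.

\section{Special Case: Sample Sizes Fixed in Advance}

Most surveys set their sample sizes before fieldwork begins. The simplest choice
is the same size everywhere, and it fails.

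\begin{proposition}\label{prop:bounded}
Let $K=2$ and let $m$ be an integer. Suppose that some surname has
$0<q_2(s)<q_1(s)$. There are two populations whose disparities are nonzero and of
opposite signs, but whose data have the same law for every $J$ and every design
with all $N_g\le m$.
\end{proposition}

Under such designs, no confidence interval can both shrink to a point and have
limiting coverage above one half at both populations. This includes the
dual-bootstrap interval. It does not conflict with the consistency theorem of
\citet{lu}, which concerns a logistic model of fixed dimension.

Unequal sizes remove the obstruction, at the following price.

\begin{theorem}\label{thm:fixed}
The minimax risk over fixed designs satisfies
\[
R_J^{\mathrm{fix}}\asymp\frac{\log\log M}{M}\quad\text{if }K=2,\qquad\qquad
R_J^{\mathrm{fix}}\asymp\frac{K\log M}{M}\quad\text{if }K\ge3.
\]
The lower bounds use only populations with every $\rho_a\ge1/(2K)$, and they also
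hold for the mean squared error of estimating the disparity $\mu_1-\mu_K$.
\end{theorem}

Appendices \ref{app:fixed} and \ref{app:lower} give the proofs. For $K\ge3$, an
optimal design has $\Pr(N_g\ge t)\propto1/t$ for $t\le J$, and the lower bound
holds at a single table. For $K=2$, our design uses the table, and the hard table
changes with $J$.

The two cases differ for the following reason. With two groups, a surname is
ambiguous mainly where the local odds offset its likelihood ratio. The table thus
tells the designer roughly which sample sizes will matter. With three groups, a
surname shared by two locally rare groups is ambiguous however rare they are, so
the budget must be spread over about $\log M$ scales. A sequential survey lets
each area reveal its own scale.

\section{Discussion}

The error that a survey contributes to BISG depends on how interviewing stops, and
not only on how many interviews there are. At a fixed average cost per area, the
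stopping rule decides whether disparities are unidentified, estimable with a
logarithmic loss, or estimable at the parametric rate. Because the recurrence rule
ignores the table, the same survey also serves first names and any other proxy
that is independent of area given race.

The results have limits. They treat the table as known and respondents as
independent draws, so they omit households and nonresponse. The budget holds in
expectation, and single runs can be long. Capping each run at $H+1$ interviews
adds at most $64K^2/H^2$ to the bound in Theorem \ref{thm:seq} (Appendix
\ref{app:rule}). Finally, the lower bounds are asymptotic and worst-case, and we
have not optimized constants. They do not say which design is better for a
particular population at a particular size. That comparison calls for empirical
work, which we have not done.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.41514(2027)]{quantum} Adaptive sampling and minimax inference
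for quantum link fidelity across sessions (2027). arXiv:2612.41514.
\bibitem[arXiv:2612.50848(2027)]{curv} Where curvature matters in adaptive
estimation of nested expectations (2027). arXiv:2612.50848.
\bibitem[Beyhum et al.(2026)]{beyhum} Beyhum, J., Dhaene, G., Pakel, C., and
Weidner, M. (2026). Approximate operator inversion for average effects in
nonlinear panel models. arXiv:2605.05037.
\bibitem[Chen et al.(2019)]{chen} Chen, J., Kallus, N., Mao, X., Svacha, G., and
Udell, M. (2019). Fairness under unawareness: Assessing disparity when protected
class is unobserved. \emph{FAT*}.
\bibitem[Deligiannidis et al.(2026)]{deli} Deligiannidis, G., Jacob, P. E.,
Khribch, E. M., and Wang, G. (2026). On importance sampling and independent
Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
\bibitem[Derby et al.(2024)]{derby} Derby, E., Dowd, C., and Mortenson, J. (2024).
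Constructing confidence intervals for BIFSG disparity estimates. \emph{AEA Papers
and Proceedings}, 114.
\bibitem[Elliott et al.(2009)]{elliott} Elliott, M. N., et al. (2009). Using the
Census Bureau's surname list to improve estimates of race/ethnicity and associated
disparities. \emph{Health Services and Outcomes Research Methodology}, 9.
\bibitem[Glynn and Rhee(2014)]{glynn} Glynn, P. W. and Rhee, C.-H. (2014). Exact
estimation for Markov chain equilibrium expectations. \emph{Journal of Applied
Probability}, 51A.
\bibitem[Imai et al.(2022)]{imai} Imai, K., Olivella, S., and Rosenman, E. T. R.
(2022). Addressing census data problems in race imputation via fully Bayesian
Improved Surname Geocoding and name supplements. \emph{Science Advances}, 8.
\bibitem[Kac(1947)]{kac} Kac, M. (1947). On the notion of recurrence in discrete
stochastic processes. \emph{Bulletin of the AMS}, 53.
\bibitem[Kallus et al.(2022)]{kallus} Kallus, N., Mao, X., and Zhou, A. (2022).
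Assessing algorithmic fairness with unobserved protected class using data
combination. \emph{Management Science}, 68.
\bibitem[Lee and Weidner(2026)]{lee} Lee, S. and Weidner, M. (2026). Bounding
treatment effects by pooling limited information across observations.
arXiv:2111.05243.
\bibitem[Liu(1996)]{liu} Liu, J. S. (1996). Metropolized independent sampling with
comparisons to rejection sampling and importance sampling. \emph{Statistics and
Computing}, 6.
\bibitem[Lu et al.(2024)]{lu} Lu, B., Wan, J., Ouyang, D., Goldin, J., and Ho,
D. E. (2024). Quantifying the uncertainty of imputed demographic disparity
estimates: The dual-bootstrap. arXiv:2403.06238.
\bibitem[McCartan et al.(2025)]{mccartan} McCartan, C., Fisher, R., Goldin, J.,
Ho, D. E., and Imai, K. (2025). Estimating racial disparities when race is not
observed. arXiv:2303.02580.
\bibitem[Middleton et al.(2019)]{middleton} Middleton, L., Deligiannidis, G.,
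Doucet, A., and Jacob, P. E. (2019). Unbiased smoothing using particle independent
Metropolis--Hastings. \emph{AISTATS}.
\bibitem[Montgomery-Smith and Sch\"urmann(2014)]{ms} Montgomery-Smith, S. and
Sch\"urmann, T. (2014). Unbiased estimators for entropy and class number.
arXiv:1410.5002.
\bibitem[Rhee and Glynn(2015)]{rhee} Rhee, C.-H. and Glynn, P. W. (2015). Unbiased
estimation with square root convergence for SDE models. \emph{Operations
Research}, 63.
\bibitem[Tan and Syrgkanis(2026)]{tan} Tan, J. and Syrgkanis, V. (2026).
CausalSmith: A formally grounded, self-improving agentic framework for automated
research in causal inference. arXiv:2607.22511.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic
Statistics}. Cambridge University Press.
\bibitem[Waksberg(1978)]{waksberg} Waksberg, J. (1978). Sampling methods for
random digit dialing. \emph{Journal of the American Statistical Association}, 73.
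\bibitem[Zeng et al.(2024)]{zeng} Zeng, Z., Balakrishnan, S., Han, Y., and
Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates.
arXiv:2405.00118.
\end{thebibliography}

\appendix

\section{Properties of the Recurrence Rule}\label{app:rule}

\subsection{Proof of Theorem \ref{thm:rule}}

Fix $s$ with $\ell=\ell_s>0$, write $q_a=q_a(s)$ and $f=f(s)$, and discard groups
with $\pi_a=0$. Given $A_0=b$, the time $\tau$ has mean $1/\pi_b$, so
$\E(1+\tau)\le1+K$. The coordinates of $W$ sum to $\nu-(\nu-1)=1$.

\paragraph{Unbiasedness.}
Extend $(A_t,U_t)$ to an infinite i.i.d.\ sequence. Let $\Phi_t(b)=A_t$ if
$U_tq_b\le q_{A_t}$, and $\Phi_t(b)=b$ otherwise. Define $X_0=A_0$ and
$X_t=\Phi_t(X_{t-1})$ for $t\ge1$. Define $X'_1=A_1$ and $X'_t=\Phi_t(X'_{t-1})$
for $t\ge2$. Then $X'_t$ has the law of $X_{t-1}$.

For $1\le t<\nu$ we have $X_t=A_0$ and $q_{A_t}<q_{A_0}$, and hence
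$q_{X'_t}<q_{A_0}$. It follows that $X_\nu=X'_\nu=A_\nu$, and the chains agree
from then on. Therefore
\[
W^{(H)}=e_{X_0}+\sum_{t=1}^H(e_{X_t}-e_{X'_t})
\]
equals $W$ for $H\ge\nu-1$. It also satisfies $\|W^{(H)}\|\le\|W\|\le2\tau$. By
telescoping, $\E W^{(H)}$ is the law of $X_H$.

Let $P$ be the transition matrix of $X$. For $a\ne b$, the product
$f_bP(b,a)=\pi_a\pi_b\min(q_a,q_b)/\ell$ is symmetric, so $f$ is stationary. Also
$P(b,a)\ge\pi_aq_a/Q_s=(\ell/Q_s)f_a$ for all $a,b$. Each step thus contracts
total variation distance by the factor $1-\ell/Q_s$, and
\begin{equation}\label{eq:cap}
\ell\,\|\E W^{(H)}-f\|\le2\ell(1-\ell/Q_s)^H\le2Q_s/H.
\end{equation}
Dominated convergence gives $\E W=f$.

\paragraph{Second moment.}
Given $A_0=b$, the time $\nu$ is geometric with success probability
$\alpha_b=\sum_a\pi_a\min(1,q_a/q_b)$, read as 1 if $q_b=0$. Since $X'_t\ne A_0$
for $t<\nu$,
\[
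\E[\|W\|^2\mid A_0=b]\le\E[\nu^2+(\nu-1)^2\mid A_0=b]
=1+\frac{4(1-\alpha_b)}{\alpha_b^2}\le\frac4{\alpha_b^2}.
\]
Order the groups so that $q_1\ge q_2\ge\cdots$, and let
$\Pi_b=\sum_{a\le b}\pi_a$. Then $\alpha_b\ge\Pi_b\ge\pi_b$, and
\[
\ell=q_b\alpha_b+\sum_{a<b}\pi_a(q_a-q_b)\le q_b\alpha_b+\sum_{a<b}\pi_aq_a.
\]
Using $\sum_{b>a}\pi_b/\Pi_b^2\le\sum_{b>a}(1/\Pi_{b-1}-1/\Pi_b)\le1/\Pi_a$, we
obtain
\[
\ell\sum_b\frac{\pi_b}{\alpha_b^2}
\le\sum_bq_b\frac{\pi_b}{\alpha_b}
+\sum_a\pi_aq_a\sum_{b>a}\frac{\pi_b}{\Pi_b^2}\le2\sum_aq_a.
\]
So $\ell_s\E\|W(s)\|^2\le8\sum_aq_a(s)$. Summing over $s$ gives $8K$. \qed

\subsection{From Weights to Group Means}

\begin{lemma}\label{lem:risk}
Suppose that one randomized rule is applied independently in each area, and that
for every $\pi$ its weights satisfy
\[
\sum_s\ell_s\E_\pi\|W(s)\|^2\le\mathcal V,\qquad
\sum_s\ell_s\|\E_\pi W(s)-f(s)\|\le\mathcal B.
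\]
Then \eqref{eq:est} has risk at most $16(\mathcal V/J+\mathcal B^2)$.
\end{lemma}

\begin{proof}
Weights and records are independent given the type, and $|Y|\le1$. So each of
$\hat\theta$ and $\hat\rho$ has bias of norm at most $\mathcal B$. Each is an
average of $J$ i.i.d.\ vectors, whose second moments are at most $\mathcal V$ by
Jensen's inequality. Each therefore has mean squared error at most
$\mathcal V/J+\mathcal B^2$. If $\hat\rho_a>0$, then
\[
\rho_a|\hat\mu_a-\mu_a|
\le|\hat\theta_a-\hat\rho_a\mu_a|+2|\hat\rho_a-\rho_a|
\le|\hat\theta_a-\theta_a|+3|\hat\rho_a-\rho_a|.
\]
If $\hat\rho_a\le0$, the left side is at most $\rho_a\le|\hat\rho_a-\rho_a|$.
Minkowski's inequality finishes the proof.
\end{proof}

The recurrence design has $\mathcal B=0$. With $r\ge m/(2K+2)$ averaged runs we
may take $\mathcal V=1+8K/r$. With one run made with probability $p$ we may take
$\mathcal V=8K/p$. In both cases $\mathcal V\le1+16K(K+1)/m$, which proves the
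upper bound in Theorem \ref{thm:seq}.

The weight $W^{(H)}$ needs only the first $H+1$ interviews of a run. It has the
same $\mathcal V$, and $\mathcal B\le2K/H$ by \eqref{eq:cap}. This proves the
claim about capped runs.

\subsection{Proof of Corollary \ref{cor}}

The vector $(\hat\theta,\hat\rho)$ is an average of i.i.d.\ vectors with mean
$(\theta,\rho)$ and finite covariance. Near that mean, $\hat\delta$ is a
continuously differentiable function of it. For any such statistic, the centered
and scaled statistic and its bootstrap version converge to the same centered
normal law, the latter conditionally in probability. Percentile intervals are
consistent when that law is nondegenerate
\citep[Theorems 23.4--23.5 and Lemma 23.3]{vdv}. \qed

\section{Upper Bounds for Fixed Designs}\label{app:fixed}

From here on, an area's answers are numbered $A_1,A_2,\dots$. Let
$L=\sum_{t\le J}1/t$, so that $L\sim\log M$. Both designs draw the $N_g$
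independently, with $\Pr(N\ge t)=p_t\ind\{t\le J\}$ for a nonincreasing sequence
with $p_0=1$.

Both also use rejection sampling. For surname $s$, accept answer $t$ with
probability $q_{A_t}(s)/Q_s$, and let $\kappa$ be the first accepted index. With
$x=\ell_s/Q_s$,
\begin{equation}\label{eq:rej}
\Pr(\kappa=t,A_\kappa=a)=f_a(s)\,x(1-x)^{t-1},\qquad
\ell_s\Pr(\kappa>J)\le Q_s/J.
\end{equation}

\subsection{Three or More Groups}

Take $p_t=m/(tL)$, which is at most one for large $J$. The expected size is $m$.
Put $W(s)=e_{A_\kappa}\ind\{\kappa\le N\}/p_\kappa$. By \eqref{eq:rej},
$\mathcal B\le K/J$ and
\[
\ell_s\E\|W(s)\|^2\le\ell_s(L/m)\E\kappa=Q_sL/m.
\]
Lemma \ref{lem:risk} bounds the risk by $16(KL/M+K^2/J^2)$. \qed

\subsection{Two Groups}

For a surname $s$, let $a=a(s)$ maximize $q_a(s)$, and let
$c_s=\min_bq_b(s)/Q_s$. Then
\begin{equation}\label{eq:two}
xf_a(s)=\pi_a,\qquad1-x=(1-\pi_a)(1-c_s),\qquad\ell_s(1-f_a(s))\le Q_sc_s.
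\end{equation}
If $c_s<1/J$, set $W(s)=e_a$. For the remaining surnames, over which $\sum'$
ranges, put $u_s=\lfloor1/(c_sL)\rfloor\le J$ and $v_s=\lceil L/c_s\rceil$.

\paragraph{Design.}
For all $t\ge1$, define
\[
p_t=\beta\Big[\frac1{tL}+{\sum_s}'\,\frac{Q_s\ind\{t\le v_s\}}{\max(t,u_s)}\Big],
\qquad\beta=\frac m{3+2\log(4L^2)}.
\]
This sequence is nonincreasing, and $p_1\le3\beta\le1$ for large $J$. Since
$v_s/\max(1,u_s)\le4L^2$, we have
$\sum_{t\le v_s}1/\max(t,u_s)\le1+\log(4L^2)$. Hence $\E N\le m$.

\paragraph{Weights.}
Let $W_a(s)=1-\xi_1+\xi_2$, with other coordinate $1-W_a(s)$, where
\[
\xi_1=\frac{\ind\{N\ge u_s\}}{p_{u_s}}
\big(1-\ind\{\kappa\le u_s,A_\kappa=a\}\big),\qquad
\xi_2=\frac{\ind\{u_s<\kappa\le N,A_\kappa=a\}}{p_\kappa}.
\]
Both depend only on the first $N$ answers and the analyst's randomization. We have
$\E W_a(s)=\Pr(\kappa\le J,A_\kappa=a)$. By \eqref{eq:rej} and \eqref{eq:two}, a
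surname of either kind contributes at most $\sqrt2Q_s/J$ to the bias. So
$\mathcal B\le3/J$.

\paragraph{Second moment.}
We have $\|W(s)\|^2\le2+4(\xi_1^2+\xi_2^2)$. Define
\[
\Sigma_s=Q_s\sum_{t>u_s}\frac{x\pi_a(1-x)^{t-1}}{p_t}.
\]
By \eqref{eq:rej}, \eqref{eq:two} and the monotonicity of $p_t$,
\[
\ell_s\E\xi_2^2\le\Sigma_s,\qquad
\ell_s\E\xi_1^2\le\frac{Q_sc_s}{p_{u_s}}+\Sigma_s\le\frac{Q_s}\beta+\Sigma_s.
\]
The last step uses $p_{u_s}\ge\beta/(u_sL)\ge\beta c_s$ when $u_s\ge1$, and
$p_0=1$ otherwise.

Let $\omega_t=\sum_{b=1}^2\pi_b(1+t\pi_b)(1-\pi_b)^{t-1}$. This does not depend on
$s$, and $\sum_t\omega_t\le4$. Since $tx\le(1+t\pi_a)(1+tc_s)$,
\[
t\,x\pi_a(1-x)^{t-1}\le\omega_t(2+y)e^{-y},\qquad y=(t-1)c_s.
\]
Now $(2+y)e^{-y}\le\min(2,2/y)$, and $y\ge L$ when $t>v_s$. Thus
\[
{\sum_s}'\,\Sigma_s\le2\sum_t\frac{\omega_t}{tp_t}
\Big[{\sum_s}'Q_s\ind\{u_s<t\le v_s\}+\frac2L\Big]
\le\frac4\beta\sum_t\omega_t\le\frac{16}\beta,
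\]
because the bracket is at most $2tp_t/\beta$. So $\mathcal V\le2+136/\beta$. For
large $J$, Lemma \ref{lem:risk} bounds the risk by an absolute constant times
$(\log\log M)/M$. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{A Testing Bound for Arbitrary Designs}

Each construction below specifies a table, a finitely supported law for a type
$T$, a label $Z$ that is a function of $T$, and a function $h(T,s)$ with
$|h(T,s)|\le\Gamma\ell_s$. These may depend on $J$. Unless stated otherwise, $Z$
is constant, and unspecified values of $q$ and $h$ are zero. Write $\mathsf E$ for
expectation under this type law, and put
\[
\Delta_a=\sum_s\mathsf E[h(T,s)f_a(s)].
\]

Define a population $P_\epsilon$ as follows. With probability $1/2$, an area is
\emph{hard} and draws its type from the given law. Otherwise it has the uniform
composition and $h=0$. Given type and surname, $Y\in\{-1,1\}$ is independent of
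race and has mean $\epsilon\gamma(T,S)$, where $\gamma(T,s)=h(T,s)/\ell_s$. This
is a valid population when $\epsilon\Gamma\le1$. Its shares $\rho_a\ge1/(2K)$ do
not depend on $\epsilon$, and $\theta_a=\epsilon\Delta_a/2$.

Let $N'_g=N_g+k-1$. For a hard area, let $\langle\cdot\rangle_g$ denote
expectation under the law of $T$ given the area's label, reweighted by the
likelihood $\prod_{t\le N'_g}\pi_{A_t}$. Put
\[
I_g=\sum_s\frac{\langle h(\cdot,s)\rangle_g^2}{\langle\ell_s\rangle_g},
\]
with $0/0=0$. Put $I_g=0$ for the other areas.

\begin{lemma}\label{lem:test}
Let $I=I_J>0$ satisfy $\Gamma^4=o(JI^2)$. For all large $J$, every design with
$\E\sum_gI_g\le JI$ and every estimator have worst-case risk at least
$\Delta_a^2/(256kIJ)$, for each $a$. If $\Delta_a\Delta_b\le0$, the same bound
holds for the mean squared error of estimating $\mu_a-\mu_b$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ contain the design's randomization, the survey answers, the
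surnames, the labels, and which areas are hard. Its law does not depend on
$\epsilon$. The design's choices are functions of its randomization and earlier
answers, so the likelihood of the types factors over areas. The types are thus
independent given $\mathcal G$, and so are the areas' outcome vectors.

Under $P_0$ the outcomes of area $g$ are uniform on $\{-1,1\}^k$. Under
$P_\epsilon$ their conditional density with respect to that law is
\[
\sum_{D\subseteq\{1,\dots,k\}}\epsilon^{|D|}\gamma_{gD}\prod_{i\in D}Y_{gi},
\qquad
\gamma_{gD}=\E\Big[\prod_{i\in D}\gamma(T_g,S_{gi})\,\Big|\,\mathcal G\Big].
\]
The products of outcomes are orthonormal under $P_0$. The conditional $\chi^2$
divergence is therefore $\sum_{D\ne\emptyset}\epsilon^{2|D|}\gamma_{gD}^2$. Sets
with $|D|\ge2$ contribute at most $2^k(\epsilon\Gamma)^4$.

For $D=\{i\}$, also reveal the races of the area's other $k-1$ records. By
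Jensen's inequality this can only increase $\E\gamma_{gD}^2$. The surnames of
those records then carry no further information about the type, and their races
are distributed as $k-1$ further answers. Given everything revealed except
$S_{gi}$, a hard area has $S_{gi}=s$ with probability $\langle\ell_s\rangle_g$.
The posterior mean of $\gamma(T_g,s)$ on that event is
$\langle h(\cdot,s)\rangle_g/\langle\ell_s\rangle_g$. Hence
$\E\gamma_{g\{i\}}^2\le\E I_g$.

Kullback--Leibler divergence adds over the conditionally independent areas and is
at most $\chi^2$ divergence. The divergence between the two laws of the data is
thus at most
\[
Jk\epsilon^2I+J2^k(\epsilon\Gamma)^4.
\]
Take $\epsilon^2=1/(4kIJ)$. For large $J$, we have $\epsilon\Gamma\le1$ and the
divergence is at most $1/2$. By Pinsker's inequality, the total variation distance
is at most $1/2$. If a parameter differs by $\eta$ between the two populations,
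any estimator then errs by at least $\eta/2$ with probability at least $1/4$ under
one of them. Its mean squared error there is at least $\eta^2/16$. Apply this to
$\rho_a\mu_a$, with $\eta=\epsilon|\Delta_a|/2$. When $\Delta_a\Delta_b\le0$, the
parameter $\mu_a-\mu_b$ differs by at least as much.
\end{proof}

Two of the constructions use independent variables
$V_j\sim\mathrm{Binomial}(2,1/2)$ and signs $\zeta_j=(-1)^{V_j}$. For any function
$\phi$,
\begin{equation}\label{eq:sign}
\mathsf E[\zeta_j\phi(V_j)]=\tfrac14\big[\phi(0)-2\phi(1)+\phi(2)\big].
\end{equation}
This is zero for affine $\phi$, and it is $1/12$ for $\phi(v)=1/(1+v)$.

\subsection{Sequential Designs}

First take a table with one surname, $\pi=e_1$ and $h=1$. Then
$\Delta_1=I=\Gamma=1$, so $R_J^{\mathrm{seq}}\ge1/(256kJ)$ for large $J$. This
settles $K=2$.

For $K\ge3$, let $d=\lfloor(K-1)/2\rfloor\ge K/4$. Choose positive constants
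$\lambda_1,\dots,\lambda_d$ that decrease fast enough that
\[
\sum_j\lambda_j\le\frac12,\qquad\sum_{i<j}\frac{2\lambda_j}{\lambda_i^2}\le1.
\]
Call groups $2j-1$ and $2j$ \emph{pair $j$}. Let $T=(V_1,\dots,V_d)$ and
\[
\pi_{2j-1}=\lambda_jV_j/2,\qquad\pi_{2j}=\lambda_j(1-V_j/2),\qquad
\pi_K=1-\sum_j\lambda_j.
\]
Any remaining group has share zero. For surnames $j=1,\dots,d$, set
$q_{2j-1}(j)=1$ and $q_K(j)=\lambda_j/(2\pi_K)$. Surname 0 takes all remaining
mass of each group. Then $\ell_j=\lambda_j(1+V_j)/2$ and $f_K(j)=1/(1+V_j)$. With
$h(T,j)=\zeta_j$, we get $\Delta_K=d/12$, and $\Gamma$ does not depend on $J$.

The likelihood of an area's answers factors over the $V_j$. If pair $j$ appears at
most once, its factor is affine in $V_j$, so $\langle\zeta_j\rangle_g=0$ by
\eqref{eq:sign}. Therefore
\[
I_g\le\sum_j\frac2{\lambda_j}
\ind\{g\text{ is hard and pair }j\text{ appears at least twice in }
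A_1,\dots,A_{N'_g}\}.
\]

Let $C_t$ count the pairs that appear exactly once in $A_1,\dots,A_t$. The event
$\{N'_g>t\}$ is determined by these answers, the other areas' sequences and the
randomization. Given all of these and the types, a hard area's next answer lies in
pair $j$ with probability $\lambda_j$. Decomposing by the time of the second
appearance gives
\[
\E I_g\le2\,\E\Big[\ind\{g\text{ is hard}\}\sum_{0\le t<N'_g}C_t\Big].
\]
Now $C_t\le1+\binom{C_t}2$, and in a hard area
\[
\sum_{t\ge0}\E\binom{C_t}2
=\sum_{i<j}\sum_{t\ge2}t(t-1)\lambda_i\lambda_j(1-\lambda_i-\lambda_j)^{t-2}
=\sum_{i<j}\frac{2\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^3}\le1.
\]
So $\E I_g\le2(\E N_g+k)$, and Lemma \ref{lem:test} applies to every design with
$I=2(m+k)\le2(k+1)m$. The risk is at least $K^2/M$ times a constant depending only
on $k$. Together with the first construction, this completes the proof of Theorem
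\ref{thm:seq}. \qed

\subsection{Fixed Designs}

For a fixed design, $N_g$ is independent of the area's type and answers. So
$\E I_g\le\E\,\mathcal I(N'_g)$, where
\begin{equation}\label{eq:info}
\mathcal I(n)=\mathsf E\sum_s\sum_{z\in\{1,\dots,K\}^n}
\frac{\mathsf E[h(T,s)\pi^{\otimes n}(z)\mid Z]^2}
{\mathsf E[\ell_s\pi^{\otimes n}(z)\mid Z]}.
\end{equation}
A bound $\mathcal I(n)\le Cn$ thus lets us take $I=C(m+k)$ in Lemma
\ref{lem:test}, for every fixed design.

We need two elementary bounds. Suppose that $\pi(v)=\pi(0)+v\lambda(e_a-e_b)$ is a
composition for $0\le v\le2$. The second derivative of $\pi(v)^{\otimes n}$ in $v$
has $L^1$ norm at most $4n^2\lambda^2$. Hence
\begin{equation}\label{eq:diff}
\|\pi(0)^{\otimes n}-2\pi(1)^{\otimes n}+\pi(2)^{\otimes n}\|_1
\le4\min(1,n^2\lambda^2).
\end{equation}
Next, if $\lambda_{i+1}=\lambda_i/2$, summing geometric series on each side of
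$1/n$ gives
\begin{equation}\label{eq:geom}
\sum_i\lambda_i^{-1}\min(1,n^2\lambda_i^2)\le4n.
\end{equation}
In both constructions, $d=\lfloor\frac16\log_2J\rfloor$.

\paragraph{Three or more groups.}
For $j=2,\dots,K-1$, set $q_j(j)=1$ and $q_1(j)=1/(K-2)$. Set $q_K(K)=1$. Let
$\lambda_i=2^{-i}/(3K)$. The type is $(i,V_2,\dots,V_{K-1})$, where the label
$Z=i$ is uniform on $\{1,\dots,d\}$ and independent of the $V_j$. Put
\[
\pi_1=(K-2)\lambda_i,\qquad\pi_j=V_j\lambda_i\quad(2\le j\le K-1),
\]
and give the remaining mass to group $K$. For $2\le j\le K-1$, we have
$\ell_j=\lambda_i(1+V_j)$ and $f_1(j)=1/(1+V_j)$. Taking $h(T,j)=\zeta_j$ for
these $j$ gives $\Delta_1=(K-2)/12$, $\Delta_K=0$ and $\Gamma=O(J^{1/6})$.

Since $|\zeta_j|=1$ and $\ell_j\ge\lambda_i$, \eqref{eq:info} gives
\[
\mathcal I(n)\le\frac1d\sum_{i=1}^d\sum_{j=2}^{K-1}\lambda_i^{-1}
\big\|\mathsf E[\zeta_j\pi^{\otimes n}\mid Z=i]\big\|_1\le\frac{4(K-2)n}d.
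\]
For the last step, condition on the variables other than $V_j$ and apply
\eqref{eq:sign}, \eqref{eq:diff} and \eqref{eq:geom}. Take $I=4(K-2)(m+k)/d$,
which satisfies $\Gamma^4=o(JI^2)$. Lemma \ref{lem:test} bounds the risk below by
a constant depending only on $k$ times $Kd/M$. Finally, $d\asymp\log M$.

\paragraph{Two groups.}
Let $\lambda_i=2^{-i-1}$. For $j=1,\dots,d$, set $q_1(j)=1/d$ and
$q_2(j)=\lambda_j/d$. Surname 0 takes the rest of group 2. Then
$\ell_j\ge\max(\pi_1,\lambda_j)/d$.

One type, denoted $\circ$, has $\pi_1=0$ and probability $1/2$. For $1\le i\le d$
and $v\in\{1,2\}$, type $(i,v)$ has $\pi_1=v\lambda_i$ and probability $1/(4d)$.
Define
\[
D_j=\{1\le i\le d:\lambda_j\le\lambda_i\le d\lambda_j\},\qquad
w=1+\lfloor\log_2d\rfloor.
\]
Then $|D_j|=\min(j,w)$, so $\sum_j|D_j|\ge dw/2$. Each $i$ lies in at most $w$ of
these sets. Put
\[
h(\circ,j)=-|D_j|,\qquad
h((i,1),j)=8d\,\ind\{i\in D_j\},\qquad
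h((i,2),j)=-4d\,\ind\{i\in D_j\}.
\]
We may take $\Gamma=8d^2/\lambda_d=O(d^2J^{1/6})$.

Each $j$ and $i\in D_j$ contribute the following to $\Delta_1$, where
$c=\lambda_j\le\lambda=\lambda_i\le1/4$:
\[
\frac{2\lambda}{c+(1-c)\lambda}-\frac{2\lambda}{c+2(1-c)\lambda}
=\frac{2(1-c)\lambda^2}{[c+(1-c)\lambda][c+2(1-c)\lambda]}\ge\frac14.
\]
Thus $\Delta_1\ge dw/8$. Since $\mathsf Eh(T,j)=0$, also $\Delta_2=-\Delta_1$.

Let $F_y$ be the law of $n$ answers when $\pi_1=y$, and put
$\sigma_i=2F_{\lambda_i}-F_{2\lambda_i}-F_0$. For surname $j$, the numerator in
\eqref{eq:info} is $(\sum_{i\in D_j}\sigma_i)^2$. Because
$\sum_{i\in D_j}\lambda_i\le2d\lambda_j$, the denominator is at least
\[
\frac{\lambda_j}{2d}F_0
+\frac1{4d^2}\sum_{i\in D_j}\lambda_i(F_{\lambda_i}+2F_{2\lambda_i})
\ge\frac1{8d^2}\sum_{i\in D_j}\lambda_i|\sigma_i|.
\]
The Cauchy--Schwarz inequality, \eqref{eq:diff} and \eqref{eq:geom} now give
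\[
\mathcal I(n)\le8d^2\sum_j\sum_{i\in D_j}\frac{\|\sigma_i\|_1}{\lambda_i}
\le128\,d^2wn.
\]
Take $I=128d^2w(m+k)$, which satisfies $\Gamma^4=o(JI^2)$. Lemma \ref{lem:test}
bounds the risk below by a constant depending only on $k$ times $w/M$. Finally,
$w\asymp\log\log M$.

In both constructions $\Delta_1\Delta_K\le0$, so the bounds also apply to
$\mu_1-\mu_K$. This completes the proof of Theorem \ref{thm:fixed}. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}

Let $s$ be the given surname and let $n=m+k$. Type $i\in\{0,\dots,n\}$ has
$\pi_1=i/n$ and probability $C\binom ni/\ell_s$, where $\ell_s$ is evaluated at
that composition and $C$ normalizes. In the two populations, set
$Y=\pm(-1)^i\ind\{S=s\}$.

It suffices to compare the laws of one area's $k$ records and first $m$ answers. A
data value has the same probability under both populations unless it contains the
surname $s$. If it does, one factor $\ell_s$ of its likelihood cancels the
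denominator of the type probability. The difference of its two probabilities is
then a multiple of $\sum_i(-1)^i\binom ni\phi(i/n)$ for a polynomial $\phi$ of
degree at most $n-1$. This $n$th difference is zero.

On the other hand, $\theta_1=\pm C\sum_i(-1)^i\binom ni\psi(i/n)$, where
\[
\psi(y)=\frac{q_1(s)y}{q_2(s)+\{q_1(s)-q_2(s)\}y}.
\]
The $n$th derivative of $\psi$ has no zero on $[0,1]$, so $\theta_1\ne0$. Also
$\theta_1+\theta_2=\pm C\sum_i(-1)^i\binom ni=0$. Hence
$\mu_1-\mu_2=\theta_1(1/\rho_1+1/\rho_2)$ is nonzero and has opposite signs in the
two populations. \qed

\end{document}
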